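# Root-n Estimation of the Optimal Mean Outcome Forces a Regret Exponent of Order $T^{-2}$ in Bounded Stagewise Convex Models

Claude

*Autonomous unpublished manuscript*

Consider a sequentially randomized trial with $n$ subjects and $T$ binary treatment decisions. One may use the data to estimate the mean outcome under the optimal dynamic treatment rule, or to estimate the rule itself. An estimated rule is judged by its regret, the amount by which its mean outcome falls short of the optimum.

Luedtke and van der Laan (2018) obtain root-$n$ confidence intervals for the optimal mean outcome when the regret is $o_P(n^{-1/2})$. This is their condition (22.8), and they remark that it appears to be necessary. We ask how far any method of inference could weaken it. Related work is reviewed in the last section.

We study models that restrict each factor of the likelihood separately. The conditional density of each covariate, and of the outcome, ranges over its own bounded convex set. Smoothness bounds, monotonicity, Markov restrictions and $\ell_1$ bounds on linear regressions are all convex restrictions. The resulting set of joint distributions is usually not convex.

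We first prove that in every such model, uniform root-$n$ estimation of the optimal mean outcome implies that some estimated rule has regret $O(n^{-1/(20(T+1)^2+10)})$. We then construct, for each $T\ge8$, such a model in which the optimal mean outcome has a uniformly asymptotically linear estimator, while every estimated rule has worst-case regret at least of order $n^{-1/\lfloor (T-4)^2/4\rfloor}$. Thus a polynomial regret rate is necessary in these models, but the necessary exponent is of order $T^{-2}$ rather than $1/2$.

## 1 Mean Outcome and Rule Estimation Problems

The data are $n$ independent copies of
$$O=(L(0),A(0),\dots,L(T-1),A(T-1),L(T)),\qquad Y=L(T)\in[0,1].$$
The covariates take values in standard Borel spaces, the treatments are binary, and there is no censoring. The treatment probabilities $g_t$ are known and bounded below by $g_{\min}>0$. We write $F=T+1$ for the number of remaining factors of the likelihood, and $P_n$ for the empirical distribution.

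For $t=0,\dots,T$, fix a probability kernel $\mu_t$ for $L(t)$ given the past. Let $\mathcal Q_t$ be a nonempty set of conditional densities with respect to $\mu_t$. Let $\mu$ be the distribution of $O$ generated by the $\mu_t$ and $g_t$. For $q=(q_0,\dots,q_T)$, define $P_q$ by $dP_q/d\mu=\prod_tq_t$. We call
$$\mathcal M=\{P_q:q\in\mathcal Q_0\times\dots\times\mathcal Q_T\}$$
a *bounded stagewise convex model* if every $\mathcal Q_t$ is convex and all the densities $q_t$ are bounded by a constant $K$.

Let $\mathcal D$ be any nonempty class of dynamic rules. It may contain all rules, or only those that use a chosen subset $V$ of the history. The mean outcome under $d$ and the optimal mean outcome are
$$\Psi_d(P)=Pf_d,\qquad f_d(O)=Y\prod_{t=0}^{T-1}\frac{I(A(t)=d_t)}{g_t},\qquad \Psi(P)=\sup_{d\in\mathcal D}\Psi_d(P),$$
where $d_t$ and $g_t$ are evaluated at the observed data. We compare the minimax risks
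$$\mathcal E_n=\inf_{\hat\psi}\sup_{P\in\mathcal M}E_P|\hat\psi-\Psi(P)|,\qquad 
\mathcal R_n=\inf_{\hat d}\sup_{P\in\mathcal M}E_P[\Psi(P)-\Psi_{\hat d}(P)].$$
Estimators may be randomized, and $\hat d$ takes values in $\mathcal D$. The letters $c$ and $C$ denote positive constants that depend only on $(T,K,g_{\min})$ and may change from line to line.

## 2 Regret Bound Implied by Estimation of the Optimal Mean Outcome

**Theorem 1.** *Let $T\ge2$. For every bounded stagewise convex model, every class $\mathcal D$ and every $m\ge1$,*
$$\mathcal R_{m^5}\le C\,(\mathcal E_m+1/m)^{1/(2F^2+1)}.$$
*In particular, $\mathcal E_n\to0$ implies $\mathcal R_n\to0$, and $\mathcal E_n=O(n^{-1/2})$ implies $\mathcal R_n=O(n^{-1/(20F^2+10)})$.*

The difficulty is that the estimator of $\Psi$ is accurate only on $\mathcal M$, and a mixture of members of $\mathcal M$ need not belong to $\mathcal M$. We may, however, mix each factor separately.

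A *weight array* is a nonnegative matrix $\alpha=(\alpha_{ti})$ with rows $t=0,\dots,T$, columns $i=0,\dots,M-1$ and row sums one. Given $q^0,\dots,q^{M-1}\in\prod_t\mathcal Q_t$, let $P_\alpha\in\mathcal M$ have factors $\sum_i\alpha_{ti}q_t^i$. The *overlaps* of a matrix $\alpha$ are
$$\rho_S(\alpha)=\sum_i\prod_{t\in S}\alpha_{ti},\qquad \emptyset\ne S\subseteq\{0,\dots,T\}.$$
The first lemma says that, after a moderate amount of conditioning, the overlaps nearly determine the expected optimal mean outcome.

**Lemma 1.** *Let $\pi$ be a finitely supported prior on $\prod_t\mathcal Q_t$, let $m,M\ge1$, and put $\varepsilon=\mathcal E_m+1/m$. There is a random partition of the support of $\pi$ into at most $\exp(CMm^2\varepsilon^{-2})$ cells with the following property. Draw the partition, then a cell according to its prior mass, and then $q^0,\dots,q^{M-1}$ independently from $\pi$ conditioned on that cell. If two weight arrays $\alpha,\alpha'$ have the same overlaps, then*
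$$|E\Psi(P_\alpha)-E\Psi(P_{\alpha'})|\le C\varepsilon .$$

The second lemma is deterministic and is the main step. It will show that a rule that is good for $q^0$ can be chosen to be good for many other draws as well.

**Lemma 2.** *Let $F\ge3$, let $\eta>0$ be sufficiently small in terms of $F$, and put $k=\lceil\eta^{-2}\rceil$. There is a weight array $\alpha^0$ with $k<M\le C\eta^{-2}$ columns and $\min_t\alpha^0_{t0}\ge1-C\eta$ for which the following holds. Suppose that $\phi$ is linear in each row, and that*
$$\phi(\alpha)\le\phi(\alpha^0)+\varepsilon$$
*for every weight array $\alpha$ with the same overlaps as $\alpha^0$. Let $\alpha^j$ be $\alpha^0$ with columns $0$ and $j$ interchanged. Then*
$$\phi(\alpha^j)\ge\phi(\alpha^0)-C\varepsilon\eta^{-2F^2},\qquad j=1,\dots,k.$$

The assumption of bounded densities cannot simply be omitted from Theorem 1.

**Proposition 1.** *There is an undominated model with one fair-coin treatment, in which the covariate distribution and the outcome regression range separately over convex sets, such that for the class of all rules $\Psi(P)=2E_PY$ on the whole model and $\mathcal R_n\ge1/2$ for all $n$.*

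## 3 Root-n Inference When Every Estimated Rule Converges Slowly

**Theorem 2.** *Let $T\ge8$ and $p=\lfloor(T-4)^2/4\rfloor$, and let $\mathcal D$ contain all rules. There is a bounded stagewise convex model with fair-coin treatments, binary $Y$ and $1/2\le q_t\le3/2$ that has both of the following properties.*

*(a) There are an estimator $\psi_n$ and functions $D_P$, with $PD_P=0$ and $|D_P|\le C$, such that*
$$\sup_{P\in\mathcal M}E_P\big|\psi_n-\Psi(P)-P_nD_P\big|=o(n^{-1/2}).$$

*(b) For all $n$, $\mathcal R_n\ge cn^{-1/p}$. Moreover, for every sequence $\hat d_n$ of rule estimators there is a fixed $P_0\in\mathcal M$ under which*
$$\Pr\{\Psi(P_0)-\Psi_{\hat d_n}(P_0)\ge cn^{-1/p}\}\to1.$$
*For each $\beta\in(0,1)$, every blip function of $P_0$ satisfies $\Pr(|\mathrm{blip}|\le u)\le C_\beta u^\beta$ for all $u>0$.*

Here the blip function is the conditional effect of the current treatment when later treatments are optimal. Thus $P_0$ is nonexceptional and satisfies margin conditions at all time points.

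Part (a) gives uniformly valid confidence intervals of length $O(n^{-1/2})$. By part (b), condition (22.8) fails somewhere in the model for every rule estimator. At such a law, the data-adaptive target of the CV-TMLE with a fixed number of folds lies at least $cn^{-1/p}$ below the optimal mean outcome, with probability tending to one.

**Corollary 1.** *Let $\gamma_T$ be the supremum of the exponents $\gamma$ such that $\mathcal E_n=O(n^{-1/2})$ implies $\mathcal R_n=O(n^{-\gamma})$ in all bounded stagewise convex models with $T$ time points. For $T\ge8$,*
$$\frac1{20(T+1)^2+10}\le\gamma_T\le\frac1{\lfloor(T-4)^2/4\rfloor}.$$
*This holds whether $\mathcal D$ is arbitrary or is required to contain all rules.*

### 3.1 Description of the Model

Split $\{3,\dots,T-1\}$ into a set $B_0$ of size $b=\lceil(T-4)/2\rceil$ and a set $B_1$ of size $r=\lfloor(T-4)/2\rfloor+1$. Then $b(r-1)=p$. Write $B=B_0\cup B_1$.

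Subjects belong to strata $j=1,2,\dots$. Put
$$\delta_j=2^{-j}/(2r),\qquad \log_2N_j=4^{jp}.$$
For each $t\in B$ and each $j$, the unknown parameter $\theta_t^{(j)}$ is an arbitrary probability vector of length $N_j$. Within a stratum we suppress $j$. For nonempty $S\subseteq B$ and $w\in\{\pm1\}^N$, define
$$\rho_S=\sum_i\prod_{t\in S}\theta_{ti},\qquad \lambda_S(w)=\sum_iw_i\prod_{t\in S}\theta_{ti},$$
and set $\rho_\emptyset=\lambda_\emptyset=1$. Abbreviate
$$\rho=\rho_B,\qquad z_0=\rho_{B_0},\qquad z_t=\rho_{B_0\cup\{t\}}\quad(t\in B_1).$$

The covariates are generated as follows, with independent draws unless stated otherwise.

- $L(0)=(J,U_0)$, where $\Pr(J=j)=2^{-j}$ and $U_0$ is uniform on $[0,1]$.
- $L(1)=W$ is uniform on $\{\pm1\}^{N_J}$.
- $L(2)=(S,S',U_2)$, where $S$ is a uniform nonempty subset of $B_1$, $S'$ is a uniform subset of $B_1$, and $U_2$ is uniform on $[0,1]$.
- At time 3, one of the $3^{|B|}$ ordered pairs $(S_1,S_2)$ of disjoint subsets of $B$ is drawn uniformly. Vectors $X_t\in\{\pm1\}^{N_J}$, $t\in B$, are then drawn uniformly subject to two constraints. Their coordinatewise product over $S_1$ is the vector of ones, and their product over $S_2$ is $W$. An empty set imposes no constraint.
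- For $t\in B$, a response $Z_t\in\{\pm2\}$ is drawn with mean $\langle\theta_t,X_t\rangle$ given the past. The variable $L(3)$ records the pair, all the $X_t$, and $Z_3$. For the other $t\in B$, $L(t)=Z_t$.

With respect to the uniform distribution, $Z_t$ has conditional density $1+Z_t\langle\theta_t,X_t\rangle/4$. This is affine in $\theta_t$ and lies in $[1/2,3/2]$.

For each disjoint pair define the bounded statistic
$$\Pi_{S_1,S_2}=3^{|B|}\,I\{(S_1,S_2)\text{ is drawn}\}\prod_{t\in S_1\cup S_2}Z_t.$$
If uniform signs are constrained to have a given product, then the product of any nonempty proper subset of them has mean zero. Applying this in each coordinate $i$ gives
$$E[\Pi_{S_1,S_2}\mid L(0),A(0),L(1),A(1),L(2),A(2)]=\rho_{S_1}\lambda_{S_2}(W).\tag{1}$$

To define the outcome, let
$$\Delta=\frac1r\Big(|S\cap S'|\,z_0+\sum_{t\in S'\setminus S}z_t\Big)-U_2,\qquad \sigma=(-1)^{|S|+|S'|+r+1}U_2^{r-2},$$
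and
$$\begin{aligned}\Xi={}&A(0)(\rho-1-\delta U_0)+\delta A(2)\Delta\{2+A(0)A(1)\sigma\lambda_S(W)\}\\&-(1-A(0))A(1)-\sum_{t\ge3}A(t).\end{aligned}\tag{2}$$
The quantity $\Delta$ involves no $z_t$ with $t\in S$. Hence $\Xi$ is a linear combination of products $\rho_{S_1}\lambda_{S_2}(W)$ over disjoint pairs, with known bounded coefficients. Replace each nonconstant product by $\Pi_{S_1,S_2}$, and call the resulting statistic $\tilde\Xi$. Given the past, let $Y$ be Bernoulli with mean $1/2+c_0\tilde\Xi$, where $c_0>0$ is small enough to keep this mean in $[1/4,3/4]$.

All conditional distributions other than those of the $Z_t$ are known, and we include them in the reference kernels. The model is therefore bounded stagewise convex. By (1), the mean outcome under any rule is $1/2+c_0E\Xi$, with the treatments in (2) assigned by that rule.

### 3.2 The Optimal Mean Outcome

Define
$$\varphi_i=\prod_{t\in B_1}z_t-\prod_{t\in B_1}(z_t-z_0\theta_{ti}),\qquad \kappa=\frac{r!}{r^{r+1}(r-1)2^r(2^r-1)},$$
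$$H(z)=E\Delta_+,\qquad \Lambda_\delta(x)=\int_0^1(x-\delta u)_+\,du,$$
where the expectation in $H$ is over $L(2)$.

**Lemma 3.** *In this model $\Psi(P)=1/2+c_0\sum_j2^{-j}v_j$, where in stratum $j$*
$$v_j=2\delta H(z)+\Lambda_\delta\big(\rho-1+\delta\kappa\,E\langle\varphi,W\rangle_+\big).\tag{3}$$
*If $\rho<1-\delta$, the second term vanishes. If $\rho\ge1-\delta$, there is an index $i^*$ with $\theta_{ti^*}\ge1-\delta$ for all $t\in B$, and*
$$E\langle\varphi,W\rangle_+=\tfrac12\varphi_{i^*},\qquad |z_t-z_0\theta_{ti^*}|\le\delta^b\quad(t\in B_1).\tag{4}$$

This lemma explains the exponent. A good rule must find $i^*$ among $N$ candidates. The optimal mean outcome, by contrast, depends on the few means $(\rho,z)$ and on a product of $r$ factors, each of size at most $\delta^b$. An error in $\theta$ is therefore damped by $\delta^{b(r-1)}$, and $b(r-1)$ is quadratic in $T$. Section 6 builds the estimator on this observation.

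## 4 Discussion

In bounded stagewise convex models, root-$n$ estimation of the optimal mean outcome cannot be separated entirely from estimation of the rule. The link nevertheless weakens quickly with the number of time points. In the model of Section 3, accuracy $\epsilon$ for the mean outcome takes $O(\epsilon^{-2})$ subjects. Regret $\epsilon$ takes at least of order $\epsilon^{-p}$ subjects, with $p\sim T^2/4$. Theorem 1 shows that no bounded stagewise convex model has an exponent of larger order.

We have determined the order of $\gamma_T$ but not its value. For the two time points treated by Luedtke and van der Laan, Theorem 1 gives $\gamma_2\ge1/190$, and our example does not apply. The rule estimator in Theorem 1 comes from a minimax argument, and we make no claim that it can be computed efficiently. Margin conditions are generally not convex restrictions, so in a model that imposes them Theorem 1 applies only to bounded stagewise convex submodels.

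## 5 Proofs

*Proof (Lemma 1).* A *probe* is a vector $\xi=(o,u_0,\dots,u_T)$, where $o\sim\mu$ and the $u_t$ are independent uniforms. The response of $q$ to $\xi$ is the vector of $F$ bits
$$\chi_t(q,\xi)=I\{Ku_t\le q_t(o)\},\qquad t=0,\dots,T.$$
Draw $q\sim\pi$ and, independently, an i.i.d. sequence of probes. Let $h_\ell$ be the conditional entropy of response $\ell+1$ given all the probes and the first $\ell$ responses. By exchangeability $h_\ell$ is nonincreasing, and $0\le h_\ell\le F$.

Put $m'=\lceil2K^Fm\rceil$ and $G=\lceil Mm\varepsilon^{-2}\rceil$. By telescoping, some $\ell\in\{0,m',\dots,(G-1)m'\}$ has $h_\ell-h_{\ell+m'}\le F/G$. Partition the support of $\pi$ according to the responses to the first $\ell$ probes. There are at most $2^{F\ell}\le\exp(CMm^2\varepsilon^{-2})$ cells.

Condition on the probes and the cell, and compare the joint law of the next $m'$ responses with the product of its marginals. By the chain rule, their expected Kullback–Leibler divergence is
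$$\sum_{i=0}^{m'-1}(h_\ell-h_{\ell+i})\le m'F/G.\tag{5}$$

Now draw $q^0,\dots,q^{M-1}$ from the cell and run the following experiment. For each of the next $m'$ probes, draw indices $i_t$ independently from the rows of $\alpha$. Accept the point $o$ if $\chi_t(q^{i_t},\xi)=1$ for all $t$. Given the $q^i$, each point is accepted with probability $K^{-F}$, and the accepted points are i.i.d. from $P_\alpha$.

Apply a $[0,1]$-valued estimator with maximal risk at most $\varepsilon$ to the first $m$ accepted points, and output zero if there are fewer than $m$. By Chernoff's bound, the latter event has probability at most $\exp(-m/4)\le4\varepsilon$. The expected output is thus within $5\varepsilon$ of $E\Psi(P_\alpha)$.

Modify the experiment by redrawing all the $q^i$ from the cell at each probe. For each $i$, this replaces the joint law of the responses by the product of its marginals. By (5), additivity of the divergence over $i$, and Pinsker's inequality, the expected output changes by at most $(Mm'F/G)^{1/2}\le C\varepsilon$.

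It remains to show that the modified experiment depends on $\alpha$ only through its overlaps. The redrawn $q^i$ are i.i.d., so the law of the result at one probe depends on $(i_0,\dots,i_T)$ only through the partition of $\{0,\dots,T\}$ that records which indices are equal. The probability that the indices are constant on every block of a partition $\mathcal S$ is $\prod_{S\in\mathcal S}\rho_S(\alpha)$. By Möbius inversion, these probabilities determine the law of the random partition. ∎

*Proof (Lemma 2).* Constants in this proof depend only on $F$. We define $\alpha^0$ by its columns.

- Columns $1,\dots,k$ have all entries equal to $\eta^F$.
- For each nonempty set $S$ of rows there are $2^F$ *auxiliary columns of type $S$*, with entry $\eta$ in the rows of $S$ and zero elsewhere.
- Column $0$ has all entries equal to $x=1-k\eta^F-2^{2F-1}\eta$.

The rows sum to one, and $x\ge1-C\eta$ because $F\ge3$.

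Call an array *admissible* if it has the overlaps of $\alpha^0$ and satisfies $|\alpha_{ti}-\alpha^0_{ti}|\le\alpha^0_{ti}/3$ for all $t,i$. Row sums are overlaps, so admissible arrays are weight arrays. Write the nonzero auxiliary entries as $\eta y$, so that $y=\mathbf 1$ for $\alpha^0$. The auxiliary columns contribute $\eta^{|S|}\rho_S(y)$ to $\rho_S(\alpha)$.

*Step 1: moves.* A *move* passes from an admissible array $\alpha$ to an admissible array $\alpha'$ that differs from it in one row. The reflection $\alpha''=2\alpha-\alpha'$ is nonnegative. It has the same overlaps, since overlaps are affine in each row. The function $\omega=\phi(\alpha^0)+\varepsilon-\phi$ is therefore nonnegative at all three arrays, and
$$\omega(\alpha')=2\omega(\alpha)-\omega(\alpha'')\le2\omega(\alpha).$$
Since $\omega(\alpha^0)=\varepsilon$, every array reached from $\alpha^0$ in a bounded number of moves satisfies
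$$|\phi(\alpha)-\phi(\alpha^0)|\le C\varepsilon.\tag{6}$$

We will use the following *compensation* device. Let $y$ be within $1/3$ of $\mathbf 1$ in the maximum norm, and fix a row $t$. The entry in row $t$ of a column of type $S$ affects $\rho_{S'}(y)$ only when $t\in S'\subseteq S$. Its coefficient there is bounded above and away from zero. Choosing one column of each type gives a triangular linear system. Hence any prescribed changes $c_S$ in the $\rho_S(y)$, $S\ni t$, can be produced by changing row $t$ of $y$ by at most $C\max|c_S|$. Only types contained in some $S$ with $c_S\ne0$ are used.

*Step 2: nearby auxiliary configurations are joined by moves.* We claim that the following holds for some $h>0$ depending only on $F$. If two admissible arrays differ only in their auxiliary entries $y$ and $y'$, both within $h$ of $\mathbf 1$, then a bounded number of moves joins them.

We change $y$ into $y'$ one type at a time, in order of decreasing $|S|$. Call the product of the nonzero entries of a column of $y$ its *mass*. When type $S$ is reached, all larger types already agree with $y'$. Since $\rho_S(y)=\rho_S(y')$, the columns of type $S$ have the correct total mass.

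A *transfer in row $t\in S$* changes the row-$t$ entries of two columns of type $S$ while preserving their total mass. It disturbs only the overlaps of proper subsets of $S$ containing $t$. We cancel these disturbances by compensation in the same row, which uses only smaller types. The combined change preserves all overlaps and alters one row.

At most $2^F$ transfers give every column of type $S$ its correct mass. Each column can then be corrected by at most $F$ *rescalings*, which multiply its entry in a row $t$ by a number $\tau$ near one and divide its entry in another row $t'$ by $\tau$. Interchanging $t$ and $t'$ if necessary, assume $\tau\le1$.

A rescaling takes four transfers. Choose a helper column of type $S$, and let $a$ be the ratio of its mass to that of the target column. Multiply the helper's row-$t$ entry by $\lambda$, and then divide its row-$t'$ entry by $\lambda$, each time by a transfer with the target. The masses return to their former values, and the target is rescaled by $1-a(\lambda-1)$. Repeat with $1/\lambda$ in place of $\lambda$. The helper is now restored, and the target has been rescaled by
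$$\{1-a(\lambda-1)\}\{1-a(\lambda^{-1}-1)\}=1-a(1+a)(\lambda+\lambda^{-1}-2).$$
This equals $\tau$ for some $\lambda=1+O(\sqrt{1-\tau})$.

The total number of transfers is bounded in terms of $F$. By induction along the sequence, their sizes tend to zero with $h$, uniformly in $y$ and $y'$. None of these operations on $y$ involves $\eta$. For small $h$ all the intermediate arrays are therefore admissible, which proves the claim.

*Step 3: a curve of degree two from $\alpha^0$ to $\alpha^j$.* For real $u$, give columns $0$ and $j$ the constant entries
$$x_0(u)=(1-u)x+u\eta^F,\qquad x_j(u)=ux+(1-u)\eta^F.$$
Their sum is constant, and their product is $x\eta^F+(x-\eta^F)^2u(1-u)$. Thus $x_0(u)^l+x_j(u)^l$ is a polynomial in $u(1-u)$ of degree at most $l/2$, with bounded coefficients for $l\le F$.

Put $s=u(1-u)\eta^{-F}$. The change in $\rho_S$ due to these two columns is then $\eta^{|S|}D_S(s)$. Here $D_S$ is a polynomial of degree at most $|S|$, with bounded coefficients and no constant term.

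We construct a bounded vector $v$ such that
$$\rho_S(\mathbf 1+sv)-\rho_S(\mathbf 1)=-D_S(s)\quad\text{for all }S\text{ and }s.\tag{7}$$
Again proceed in order of decreasing $|S|$. After accounting for the larger types, the columns of type $S$ must produce a change $\sum_{l=1}^{|S|}c_ls^l$ with bounded $c_l$.

For each $l$, choose $l$ rows of $S$ and $2^{l-1}$ unused columns of type $S$. Index these columns by the sign vectors $e\in\{\pm1\}^l$ whose product is the sign of $c_l$, with either choice if $c_l=0$. In the chosen rows, give $v$ the entries $ae_1,\dots,ae_l$, where $a\ge0$ and $2^{l-1}a^l=|c_l|$. Set the other entries of $v$ of this type to zero. These columns contribute
$$\sum_e\prod_{i=1}^l(1+ae_is)=2^{l-1}+c_ls^l.$$
Only $2^{|S|}-1$ columns are needed in total, so (7) can be achieved.

Let $\alpha(u)$ have the entries $x_0(u)$ and $x_j(u)$, the auxiliary entries $\eta(\mathbf 1+sv)$, and its other entries as in $\alpha^0$. Its overlaps do not depend on $u$, and its entries have degree at most two in $u$. Also $\alpha(0)=\alpha^0$ and $\alpha(1)=\alpha^j$. The entries may be negative in between, but $\phi(\alpha(u))$ is still defined by multilinearity.

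*Step 4: extrapolation.* Let $0\le u\le c\eta^F$ with $c$ small. Starting from $\alpha^0$, change the entries in columns $0$ and $j$ to $x_0(u)$ and $x_j(u)$, one row at a time. Each change disturbs the overlaps by at most $2u$. Compensation in the same row cancels this while changing $y$ by at most $Cu\eta^{-F}\le Cc$.

For small $c$ these are $F$ moves. The resulting array differs from $\alpha(u)$ only in its auxiliary entries, and both arrays have $y$ within $h$ of $\mathbf 1$. Step 2 joins them, so (6) holds at $\alpha(u)$.

The polynomial $\phi(\alpha(u))-\phi(\alpha^0)$ thus has degree at most $2F$ and is bounded by $C\varepsilon$ on $[0,c\eta^F]$. Lagrange interpolation at $2F+1$ equally spaced points of this interval bounds its absolute value at $u=1$ by $C\varepsilon(\eta^F)^{-2F}$. ∎

*Proof (Theorem 1).* Put $\varepsilon=\mathcal E_m+1/m$, $\eta=\varepsilon^{1/(2F^2+1)}$ and $n=m^5$. Since regret is at most one, we may assume that $\eta$ is small enough for Lemma 2.

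We first bound the Bayes regret for a finitely supported prior $\pi$. Take $\alpha^0$ and $M$ from Lemma 2, and draw the partition, the cell and $q^0,\dots,q^{M-1}$ as in Lemma 1. Write $P^i=P_{q^i}$, and let $\bar P$ be the prior mean of $P_q$ over the cell.

Choose $d^*\in\mathcal D$, as a function of the $q^i$, to be within $\varepsilon$ of optimal under $P_{\alpha^0}$. The function $\phi(\alpha)=E\Psi_{d^*}(P_\alpha)$ is linear in each row. If the weight array $\alpha$ has the overlaps of $\alpha^0$, Lemma 1 gives
$$\phi(\alpha)\le E\Psi(P_\alpha)\le E\Psi(P_{\alpha^0})+C\varepsilon\le\phi(\alpha^0)+C\varepsilon.$$
By Lemma 2, $\phi(\alpha^j)\ge\phi(\alpha^0)-C\eta$ for $j=1,\dots,k$.

For $0\le j\le k$, the law $P_{\alpha^j}$ is a mixture that gives weight at least $1-C\eta$ to $P^j$. Hence
$$E\Psi(P^0)\le\phi(\alpha^0)+C\eta\le\frac1k\sum_{j=1}^k\phi(\alpha^j)+C\eta\le E\Psi\Big(\frac1k\sum_{j=1}^kP^j\Big)+C\eta.$$
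Given the cell, the densities of the $P^j$ are i.i.d. and bounded by $K^F$. Their average therefore has expected $L_1(\mu)$ distance at most $K^Fk^{-1/2}\le C\eta$ from the density of $\bar P$. The functions $f_d$ are uniformly bounded, so
$$E[\Psi(P^0)-\Psi(\bar P)]\le C\eta.\tag{8}$$

Fix a realization of the partition for which (8) holds conditionally. For each cell, choose a rule within $\eta$ of optimal under its mean $\bar P$. Because $\Psi_d$ is linear, the rule attached to the cell of $q$ has regret at most $C\eta$ on average over $q\sim\pi$.

Now use the data to maximize $P_nf_d$ over this list of rules. The logarithm of the list size is at most $Cm^2\eta^{-2}\varepsilon^{-2}$. By Hoeffding's inequality and $1/m\le\varepsilon$, the additional expected regret is at most
$$C(m^2\eta^{-2}\varepsilon^{-2}/m^5)^{1/2}\le C(\varepsilon\eta^{-2})^{1/2}\le C\eta.$$
Thus every finitely supported prior has Bayes regret at most $C\eta$.

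To pass to minimax regret, let $\mathcal C$ be the closed convex hull of $\{f_d:d\in\mathcal D\}$ in the separable space $L_2(\mu)$. The measurable maps $h$ from samples to $\mathcal C$ form a closed bounded convex subset of $L_2(\mu^n;L_2(\mu))$, which is weakly compact. The risk $\Psi(P)-E_P[P\,h(O_1,\dots,O_n)]$ is affine and weakly continuous in $h$.

Sion's (1958) theorem permits interchanging a minimum over a compact convex set with a supremum over a convex set, for a function that is continuous and affine in each argument. Apply it to these maps and the finitely supported priors. It yields a single $h$ with risk at most $C\eta$ on all of $\mathcal M$.

Finally, enumerate a countable dense subset of $\mathcal C$ consisting of finite mixtures of the $f_d$. Take its first element within $\eta$ of $h(O_1,\dots,O_n)$, and draw a rule from that mixture. This adds at most $C\eta$ to the regret. The last assertions of the theorem follow because $\mathcal R_n$ is nonincreasing. ∎

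*Proof (Proposition 1).* For a trigonometric polynomial $s$ of period one, let $Q_s$ be the law of $L(0)=(X,s(X))$ with $X$ uniform on $[0,1]$. Define
$$\bar Q_s(a,x,z)=I\{z=s(x)\}\,I\{a=I(s'(x)>0)\}.$$
Let the covariate law be any finite mixture of the $Q_s$. Let the regression $\bar Q$ of the binary outcome be any finite mixture of the $\bar Q_s$.

Distinct trigonometric polynomials agree at only finitely many points of $[0,1]$. Hence $\min_a\bar Q(a,L(0))=0$ almost surely, and
$$\Psi(P)=E[\bar Q(0,L(0))+\bar Q(1,L(0))]=2E_PY.$$

Now index both factors by the same random function $s(x)=\sum_{l\le D}(\xi_l\cos2\pi lx+\xi'_l\sin2\pi lx)$, with independent standard normal coefficients. Then $\Psi=1$. The expected mean outcome of an estimated rule is its probability of guessing the sign of $s'(X_{n+1})$. It can use at most $(X_i,s(X_i))_{i\le n+1}$, $(s'(X_i))_{i\le n}$ and independent randomness.

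At distinct points, the correlation matrix of the Gaussian vector $(s(x_i),s'(x_i))_{i\le n+1}$ tends to the identity as $D\to\infty$. Indeed, $\sum_{l\le D}l^a\exp(2\pi\mathrm ilx)=O(D^a)$ for noninteger $x$ and $a=0,1,2$, while the variances have orders $D$ and $D^3$. The standardized vector therefore converges in total variation to a standard normal vector. By dominated convergence, the best success probability tends to $1/2$. ∎

*Proof (Lemma 3).* For $x\in[0,1]$ we have $E[U_2^{r-2}(x-U_2)_+]=x^r/\{r(r-1)\}$. We also have the polarization identity
$$\sum_{S'\subseteq B_1}(-1)^{r-|S'|}\Big(\sum_{t\in S'}x_t\Big)^r=r!\prod_{t\in B_1}x_t.$$
Apply these with $x_t=z_0$ for $t\in S$ and $x_t=z_t$ otherwise. Averaging over $L(2)$ gives
$$E[\sigma\Delta_+\lambda_S(w)]=\kappa\sum_{\emptyset\ne S\subseteq B_1}(-1)^{|S|+1}z_0^{|S|}\lambda_S(w)\prod_{t\in B_1\setminus S}z_t=\kappa\langle\varphi,w\rangle.\tag{9}$$

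We now use backward induction in (2). It is optimal to set $A(t)=0$ for $t\ge3$. The expression in braces is at least one, so it is optimal to set $A(2)=I(\Delta>0)$. By (9), the conditional mean of $\Xi$ is then
$$2\delta H(z)+A(0)\{\rho-1-\delta U_0+\delta\kappa A(1)\langle\varphi,W\rangle\}-(1-A(0))A(1).\tag{10}$$
Maximize over $A(1)$, average over $W$, maximize over $A(0)$, and average over $U_0$. This gives (3). By (9), $|\kappa\langle\varphi,w\rangle|\le1$, so the second term of (3) vanishes when $\rho<1-\delta$.

Suppose that $\rho\ge1-\delta$. For distinct $t,t'\in B$,
$$\rho\le\langle\theta_t,\theta_{t'}\rangle\le\max_i\theta_{ti}.$$
Each $\theta_t$ thus has an entry of at least $1-\delta$. If two such entries had different indices, the corresponding inner product would be at most $2\delta<1-\delta$. They therefore share an index $i^*$. For $t\in B_1$,
$$|z_t-z_0\theta_{ti^*}|=\Big|\sum_{i\ne i^*}(\theta_{ti}-\theta_{ti^*})\prod_{t'\in B_0}\theta_{t'i}\Big|\le\delta^b.$$

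Since $z_t\ge\rho$, we have $\varphi_{i^*}\ge(1-\delta)^r-\delta^{br}\ge1-(r+1)\delta$. Also $|\varphi_i|\le\sum_{t\in B_1}\theta_{ti}$ for every $i$. As $\delta\le1/(4r)$, it follows that
$$\sum_{i\ne i^*}|\varphi_i|\le r\delta<\varphi_{i^*}.$$
The sign of $\langle\varphi,W\rangle$ is therefore $W_{i^*}$, which gives (4). ∎

*Proof (Theorem 2(b)).* Draw indices $I_j$ independently and uniformly from $\{1,\dots,N_j\}$. Let every $\theta_t^{(j)}$ be the unit vector at $I_j$. Then $\rho=z_0=z_t=1$ and $\langle\varphi,W\rangle=W_{I_j}$ in stratum $j$, so
$$v_j=2\delta H(z)+\delta\kappa^2/8.$$

Given $n$, let $j$ be the least positive integer with $4^{jp}\ge C_1n$, where $C_1$ is a large constant. For any rule, let $h(U_0,W)\in\{0,1\}$ be the product of its first two treatments in stratum $j$. Put $h_i=E[h(U_0,W)W_i]$. By (10), the mean of $\Xi$ under the rule in this stratum is at most $2\delta H(z)+\delta\kappa h_{I_j}$. Unless $h_{I_j}>\kappa/16$, the regret is therefore at least
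$$c_02^{-j}\delta_j\kappa^2/16\ge c4^{-j}\ge cn^{-1/p}.$$

By Bessel's inequality $\sum_ih_i^2\le1$, so at most $256/\kappa^2$ indices have $h_i>\kappa/16$. Every sample distribution in the model has density at most $2^{Tn}$ with respect to $\mu^n$. For any estimated rule, the probability that $h_{I_j}>\kappa/16$, averaged over the prior, is thus at most
$$2^{Tn}\cdot256\kappa^{-2}/N_j\le2^{-n}$$
when $C_1$ is large. This proves the bound on $\mathcal R_n$. The averaged probabilities are summable in $n$. Hence, for almost every draw $P_0$ from the prior, the probabilities under $P_0$ are summable and tend to zero.

At each of these laws the blip functions are as follows:

- at time 0, $c_0\delta(\kappa/2-U_0)$;
- at time 1, $\pm c_0\delta\kappa$ or $-c_0$;
- at time 2, $c_0\delta\Delta$ times a number in $[1,3]$;
- at later times, $-c_0$.

In stratum $j$, each has absolute value at most $u$ with probability at most $\min(1,C2^ju)\le(C2^ju)^\beta$. Summing with weights $2^{-j}$ gives the margin condition for $\beta<1$. ∎

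## 6 An Asymptotically Linear Estimator of the Optimal Mean Outcome

In stratum $j$, collect $\rho$, $z$ and $(\theta_{ti}:t\in B_1,\ i\le N_j)$ into a vector $\vartheta_j$. By (1), $\vartheta_j=E[\mathbf Z_j\mid J=j]$. Here $\mathbf Z_j$ consists of the statistics $\Pi_{S_1,\emptyset}$ for the overlaps and $W_i\Pi_{\emptyset,\{t\}}$ for the $\theta_{ti}$. All its coordinates are bounded by $C$. Define
$$\hat\vartheta_j=2^jP_n[I(J=j)\mathbf Z_j].$$

Let $[x]$ denote the projection of $x$ onto $[-2\delta^b,2\delta^b]$, and set
$$\Gamma_j(\rho,z,\theta)=2\delta H(z)+\Lambda_\delta\Big(\rho-1+\frac{\delta\kappa}2\Big\{\prod_{t\in B_1}z_t-\prod_{t\in B_1}\big[z_t-z_0\max_i\theta_{ti}\big]\Big\}\Big).$$
Every argument of $\Gamma_j$ is first projected onto $[-1,2]$. The estimator is
$$\psi_n=\frac12+c_0\sum_j2^{-j}\Gamma_j(\hat\vartheta_j).$$
Strata with no observations contribute zero, so the sum is finite.

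*Proof (Theorem 2(a)).* We first check that $\Gamma_j(\vartheta_j)=v_j$ and that $\Gamma_j$ is smooth near every parameter value in the model. The functions $H$ and $\Lambda_\delta$ have Lipschitz derivatives.

If $\rho\ge1-\delta$, the identity follows from (3) and (4). Within maximum-norm distance $c\delta^b$ of $\vartheta_j$, no projection is active and each maximum is attained only at $i^*$.

If $\rho<1-\delta$, the argument of $\Lambda_\delta$ in $\Gamma_j$ is at most $-\delta+\delta\kappa\le-\delta/2$. It stays negative within distance $c\delta$. There $\Gamma_j=2\delta H(z)$, which agrees with Lemma 3.

In both cases, $\Gamma_j$ has a Lipschitz gradient on a neighborhood of $\vartheta_j$, with radius and Lipschitz constant depending only on $j$ and $T$.

Next, $\Lambda_\delta$ is 1-Lipschitz, and each of the $r$ projected factors has size at most $2\delta^b$. Since $b(r-1)=p$, we have for all arguments
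$$|\Gamma_j(\rho',z',\theta')-\Gamma_j(\rho,z,\theta)|\le C\|(\rho',z')-(\rho,z)\|_\infty+C\delta_j^{1+p}\|\theta'-\theta\|_\infty.\tag{11}$$
In particular, $\|\nabla\Gamma_j(\vartheta_j)\|_1\le C$. A variance calculation and Hoeffding's maximal inequality give
$$E\|(\hat\rho,\hat z)-(\rho,z)\|_\infty\le\frac{C2^{j/2}}{\sqrt n},\qquad E\|\hat\theta-\theta\|_\infty\le C2^j\sqrt{\frac{\log N_j}n}\le\frac{C2^{j(1+p)}}{\sqrt n}.$$

Define the remainder
$$R_{nj}=\Gamma_j(\hat\vartheta_j)-\Gamma_j(\vartheta_j)-\langle\nabla\Gamma_j(\vartheta_j),\hat\vartheta_j-\vartheta_j\rangle.$$
The linear term has standard deviation at most $C2^{j/2}n^{-1/2}$. Together with (11) and $\delta_j\le2^{-j}$, this gives
$$E|R_{nj}|\le C2^{j/2}n^{-1/2}.$$
Local smoothness and (11) also give $|R_{nj}|\le C_j\|\hat\vartheta_j-\vartheta_j\|_\infty^2$. Hence $E|R_{nj}|\le C_j'/n$, where $C_j$ and $C_j'$ do not depend on $P$.

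Let $D_P$ be $c_0\langle\nabla\Gamma_J(\vartheta_J),\mathbf Z_J\rangle$ minus its mean. Then $|D_P|\le C$, and
$$\psi_n-\Psi(P)-P_nD_P=c_0\sum_j2^{-j}R_{nj}.$$
By dominated convergence,
$$\sqrt n\sup_{P\in\mathcal M}E_P|\psi_n-\Psi(P)-P_nD_P|\le C\sum_j\min\{2^{-j/2},\,C_j'n^{-1/2}\}\to0.\qquad∎$$

## 7 Notes and Further Reading

The regret condition and the question of its necessity come from Luedtke and van der Laan (2018). Luedtke and van der Laan (2016), Shi et al. (2020) and Whitehouse et al. (2025) allow exceptional laws, and Chen et al. (2025) treat regular decision boundaries. These methods still rely on fast estimation of a rule or a regression function.

It is known that a functional can be easier to estimate than the function behind it, as for the quadratic functionals of Bickel and Ritov (1988). The closest result on treatment rules that we know of is by Kong et al. (2020), who build on Kong and Valiant (2018). They consider one decision and a linear model with $d$ Gaussian covariates of known covariance. At fixed accuracy, they estimate the optimal mean outcome from order $\sqrt d$ observations, whereas fitting a rule takes order $d$. That gap is quadratic. In Theorem 2 the sample size is raised to the power $p/2$, which is unbounded in $T$.

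In the other direction, Vadhan (2017) and Kothari and Livni (2018) turn refutation algorithms into learning algorithms. Kothari and Livni obtain a learner using $O(m^3/\epsilon^2)$ observations from a refuter using $m$. Their reduction is computationally efficient, but it concerns one decision, a fixed covariate law, and a refuter that works for arbitrary label distributions. Theorem 1 allows several unknown factors and needs the estimator to be accurate only on the model.

Several of our tools are borrowed. The entropy calculation in Lemma 1 is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012); see Berta et al. (2023) for its use in finite de Finetti theorems. Learning by selection from a finite cover goes back to Benedek and Itai (1991). Changing one row at a time is the idea behind the bi-martingales of Aumann and Hart (1986). Equation (9) represents a polynomial by hinge functions, as in Breiman (1993). Proposition 1 is in the spirit of the example of Dudley et al. (1994). To our knowledge, Lemma 2, the model of Section 3 and the order $T^{-2}$ are new.
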